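# An order barrier for the consistent discretization of finite/fixed-time controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polyakov, Efimov and Ping proposed a static sampled-time implementation of a homogeneous controller for a chain of $n$ integrators. It preserves stability near zero and near infinity, and it preserves global stability if the controller parameters satisfy an additional condition. We prove that for all sufficiently large $n$ no parameters do. For every admissible nonzero homogeneity degree, every admissible gain and every sampling period, the sampled system has a nonzero equilibrium or an orbit of period two. For a fixed negative degree and large $n$, it always has a nonzero equilibrium. The threshold order is not computed. Examples show that the two defects occur for some tunings at orders two and six.

## 1 Introduction

A stabilizing feedback that makes a linear plant homogeneous gives finite-time convergence if the degree is negative and nearly fixed-time convergence if it is positive. Such controllers go back to Korobov [3] and are tuned by matrix inequalities in [4], [5]. Sampling tends to destroy their convergence properties [6]. Implicit schemes repair this for particular low-order algorithms, from [7] to the recent [8].

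Polyakov, Efimov and Ping [1] (journal version [2]) proposed a scheme for plants of any order $n$. At each sampling instant it computes the $n$ held inputs that lead to the state which the continuous closed loop would reach $n$ periods later, and it applies the first one. They prove local and practical stability and give a criterion for global stability. They check a sufficient condition numerically for $n=2$, simulate $n=3$, and leave the tuning of the parameters to future work.

We ask whether a suitable tuning exists for every $n$. It does not: above a certain order, the scheme fails for all admissible parameters. To our knowledge, this question has not been considered before.

Spurious equilibria and period-two solutions are classical in the numerical analysis of differential equations [9], [10], and the word "barrier" is borrowed from Dahlquist [11]. Here the designer also chooses the equation, so the proof must exclude a family whose dimension grows with $n$. Two of our tools are classical. One is the positivity argument for Mellin transforms behind Landau's oscillation theorem. The other is Ingham's construction of rapidly decaying entire functions [12].

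*Notation*: $e_j$ is the $j$-th basis vector; $i$ is the imaginary unit; $X\succ0$ means that $X$ is symmetric positive definite; $I^jf$ is the $j$-fold integral of $f$ from $t=0$; $\mathcal Mf(z)=\int_0^\infty f(t)t^{z-1}dt$. Statements of [1] are numbered as in its arXiv version.

## 2 Problem Statement

The single-input plants of [1] are controllable and nilpotent. In suitable coordinates they read
$$\dot x=Ax+Bu,\qquad Ax=(x_2,\dots,x_n,0)^\top,\quad B=e_n. \tag{1}$$

**Definition 1.** A tuning $(\mu,\rho,K,X)$ is *admissible* if $\mu\in[-1,1/n]\setminus\{0\}$, $\rho>0$, $X\succ0$ and
$$(A+BK+\rho G)X+X(A+BK+\rho G)^\top=0,\qquad GX+XG\succ0, \tag{2}$$
where $G=\mathrm{diag}\{1-\mu(n-1),\dots,1-\mu,1\}$.

Let $\mathbf d(s)=e^{sG}$. For $x\ne0$, let $\|x\|_{\mathbf d}$ be the number $r>0$ for which $\mathbf d(-\ln r)x$ has unit norm in the metric $X^{-1}$. By [1, Theorem 3], the control
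$$u(x)=\|x\|_{\mathbf d}^{1+\mu}K\mathbf d(-\ln\|x\|_{\mathbf d})x \tag{3}$$
gives
$$\tfrac{d}{dt}\|x\|_{\mathbf d}=-\rho\|x\|_{\mathbf d}^{1+\mu}. \tag{4}$$

Denote the solutions of (1), (3) by $x(t;x_0)$. Put $A_h=e^{hA}$, $B_h=\int_0^he^{sA}B\,ds$ and $W_h=[B_h,\dots,A_h^{n-1}B_h]$. The scheme of [1] and its sampled closed loop are
$$\tilde u_h(x)=e_n^\top W_h^{-1}\big(x(nh;x)-A_h^nx\big),\qquad z_h(x)=A_hx+B_h\tilde u_h(x). \tag{5}$$
The map $z_h$ is odd, and by [1, Lemma 1]
$$z_h(\mathbf d(s)x)=\mathbf d(s)z_{e^{\mu s}h}(x). \tag{6}$$

The scheme is *consistent* if $\tilde u_h$ approximates $u$ and the sampled system is globally finite-time stable ($\mu<0$) or nearly fixed-time stable ($\mu>0$) for every $h>0$. In particular, all its solutions must tend to zero. The problem is whether some admissible tuning makes (5) consistent.

## 3 Preliminaries: The Closed Loop in Logarithmic Time

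Define $r_0$ by $\rho r_0^\mu=(1-\mu(n-1)/2)^{-1}$. Put $\varepsilon=\mu\rho r_0^\mu$, $b=(1+\mu)\rho r_0^\mu$ and $b_j=b-j\varepsilon$ for $1\le j\le n$. Then
$$|\varepsilon|\le\tfrac{2}{n+1},\qquad b=1+\tfrac{(n+1)\varepsilon}2\in[0,2],\qquad 0<b_j<2,\qquad \sum_j b_j=n. \tag{7}$$

By (4), the solutions starting on the sphere $\|x\|_{\mathbf d}=r_0$ satisfy (1) with the linear feedback
$$u=-\sum_{j=1}^nk_j(1+\varepsilon t)^{-j}x_{n+1-j},\qquad k_j=-r_0^{\mu j}K_{n+1-j}. \tag{8}$$
We consider (1), (8) for all initial states. If $\varepsilon<0$, we set $x=0$ and $u=0$ for $t\ge-1/\varepsilon$.

In the time $\tau=\varepsilon^{-1}\ln(1+\varepsilon t)$, the variables $\psi_j=e^{-j\varepsilon\tau}x_{n+1-j}$ satisfy
$$\frac{d\psi_j}{d\tau}=-j\varepsilon\psi_j+\psi_{j-1},\qquad \psi_0=u=-\sum_{j=1}^nk_j\psi_j. \tag{9}$$
The matrix of (9) is similar to $r_0^\mu(A+BK+\rho G)-bI_n$. By (2), it is diagonalizable with eigenvalues $-b+i\alpha_l$, where the real numbers $\alpha_1,\dots,\alpha_n$ are symmetric about zero.

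Put $k_0=1$, $a_j(s)=\prod_{l=1}^j(s+l\varepsilon)$, $p(s)=\prod_l(s-i\alpha_l)$, $R=\max_l|\alpha_l|$ and
$$F(s)=\sum_{j=0}^n\frac{k_j}{a_j(s)}=\frac{p(s+b)}{a_n(s)},\qquad F_0(w)=\sum_{j=0}^n\frac{k_j}{w^j},\qquad q(\sigma)=\prod_l\Big(1+\frac{\alpha_l^2}{\sigma^2}\Big)^{1/2}. \tag{10}$$
A hat denotes the Laplace transform **with respect to $\tau$**. The transform of $e^{-j\varepsilon\tau}I^jf$ is $\hat f/a_j$.

Two solutions of (1), (8) will be used. The first starts at $e_1$. Its control is $-k_nU$, where $k_n=p(b_n)>0$, $U(0)=1$ and
$$\hat U(s)=\frac1{(s+n\varepsilon)F(s)}=\frac{a_{n-1}(s)}{p(s+b)}. \tag{11}$$

For the second, let $\omega=\pi/h$ and let $\bar u(t)=(-1)^{\lfloor t/h\rfloor}$. With this input, (1) has a solution satisfying $\bar x(t+h)=-\bar x(t)$, namely
$$\bar x_{n+1-j}(t)=\sum_{m\text{ odd}}\frac{2}{i\pi m}\,\frac{e^{im\omega t}}{(im\omega)^j}.$$
Thus $\bar x_{n+1-j}(0)=\gamma_jh^j$ with $|\gamma_j|\le2\pi^{-j}$. Let $u$ be the control of (1), (8) started at $\bar x(0)$, and put $V=\bar u-u$. Since $\bar x_{n+1-j}-x_{n+1-j}=I^jV$,
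$$\hat V=\hat E/F,\qquad E(t)=\frac4\pi\sum_{m=1,3,\dots}\frac1m\,\mathrm{Im}\Big[e^{im\omega t}F_0\big(im\omega(1+\varepsilon t)\big)\Big]. \tag{12}$$

## 4 The Order Barrier

### 4.1 Single-input case

All proofs are in the Appendix. We first write the scheme as a weighted average of the future continuous-time control.

**Lemma 1 (Integral form).** Let $\ell(s)=\prod_{j=1}^n(1-s/j)$ and $\kappa=-\ell'$. Then
$$\tilde u_h(x)=\int_0^n\kappa(s)\,u(x(sh;x))\,ds. \tag{13}$$

Define
$$f_+(h)=\int_0^n\kappa(s)U(sh)\,ds,\qquad f_-(h)=\int_0^n\kappa(s)V(sh)\,ds, \tag{14}$$
where $V$ itself depends on $h$.

**Lemma 2 (Two scalar tests).** If $f_+(h)\le0$ for some $h>0$, then for every $h>0$ there is $x_*\ne0$ with $z_h(x_*)=x_*$. If $f_-(h)\le0$ for some $h>0$, then for every $h>0$ there is $x_*\ne0$ with $z_h(x_*)=-x_*$.

We show that no tuning keeps both functions positive when $n$ is large. The weight $\kappa$ has a large lobe near $s=0$ and a small one near $s=n$. Positivity of $f_+$ forces the contribution of the small lobe to decay quickly, which restricts $F$. These restrictions then force $f_-$ to change sign.

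*Constants.* Fix a small $\eta>0$. The letters $c,C$ denote positive constants depending only on $\eta$. The letter $L$ denotes a power of $n$ whose exponent is an absolute multiple of $\eta$. These may change from line to line. As $L$ occurs finitely often, we can take $\eta$ so small that always $L\le n^{1/1000}$. The order $n$ is large in terms of $\eta$, and **all estimates are uniform in the tuning**.

**Proposition 1.** Suppose that $f_+>0$ on $(0,\infty)$. Then $b\ge n^{-3\eta}/2$, and:

1) $R\le n^C$, and $|1/F(s)|+|\hat U(s)|\le n^C$ if $\mathrm{Re}\,s\ge0$ or $|s|\ge n^C$;

2) for $30\le\varrho\le n$, the numbers $q(\varrho)$, $\sup_{|s|\ge\varrho}|F(s)|$ and $\sum_j|k_j|\varrho^{-j}$ are at most $e^{Ln/\varrho}$;

3) $\ln|F(i\omega)|\ge\dfrac{n}{L(1+\omega^2)}-C\ln n$ for all real $\omega$.

**Proposition 2.** If $f_+>0$ on $(0,\infty)$, then $f_-(h)<0$ for some $h>0$.

**Theorem 1 (Order barrier).** There is $n_0$ such that, for every $n\ge n_0$, every admissible tuning and every $h>0$, the sampled system (5) has a nonzero equilibrium or an orbit of period two. In particular, for $n\ge n_0$ no admissible tuning makes the scheme consistent.

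Hence the consistency criterion of [1, Theorem 5] cannot be met for $n\ge n_0$. Faster sampling does not help: by (6), it only moves the orbit along the dilation, with $\|x_*\|_{\mathbf d}$ proportional to $h^{-1/\mu}$.

For negative degrees that are not too small, the first alternative always occurs.

**Theorem 2 (Spurious equilibria).** For every $\vartheta>0$ there is $n_1$ with the following property. If $n\ge n_1$ and $-1\le\mu\le-n^{\vartheta-1}$, then (5) has a nonzero equilibrium for every admissible tuning of degree $\mu$ and every $h>0$.

This covers each fixed negative degree, including the sliding mode case $\mu=-1$.

### 4.2 Multiple-input case

In [1, Section 4.3], the scheme is applied separately to each diagonal block of a block-triangular cascade of single-input plants.

**Corollary 1.** If some block has order at least $n_0$, no admissible tuning of the blocks makes the cascade scheme consistent.

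## 5 Examples

### 5.1 An equilibrium at order two

Take $n=2$, $\mu=-1$, $\rho=1$, $\alpha=9\pi/(2\ln2)$ and
$$K=(-4-\alpha^2,\,-3),\qquad X=\begin{bmatrix}1&-2\\-2&4+\alpha^2\end{bmatrix}.$$
This tuning is admissible. Choose $a>0$ with $\|ae_1\|_{\mathbf d}=1$. The solution from $ae_1$ is
$$x_1(t)=a(1-t)^2\big(\cos\alpha\tau+\tfrac2\alpha\sin\alpha\tau\big),\qquad\tau=-\ln(1-t),$$
and $h^2\tilde u_h(ae_1)=x_1(2h)-\frac h2x_2(2h)-a$. This is negative for small $h$ and exceeds $a(\alpha/16-1)>0$ at $h=1/4$. So $ae_1$ is an equilibrium for some $h$. By (6), an equilibrium exists for every $h$.

### 5.2 An orbit of period two at order six

Take $n=6$ and $h=1$, and consider first the limiting case $\varepsilon=0$, $\alpha_l=0$. The closed loop is $(d/dt+1)^6x_1=0$, and
$$e_6^\top W_1^{-1}=\tfrac1{360}(360,-900,1020,-675,274,-60),\qquad \bar x(0)=\big(0,-\tfrac1{240},0,\tfrac1{24},0,-\tfrac12\big)^\top.$$
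The solution from $\bar x(0)$ is $x_1(t)=-\frac{e^{-t}}{720}\big(3t+3t^2-\frac72t^3-\frac92t^4+\frac58t^5\big)$. Therefore
$$f_-(1)=e_6^\top W_1^{-1}\big(\bar x(0)-x(6)\big)=\tfrac1{64}-\tfrac{2039}{240}e^{-6}<0.$$

By continuity, the inequality persists for small distinct $\alpha_l$ and small $|\mu|$. With these $\alpha_l$ fixed, the equation in (2) has a solution $X\succ0$ continuous in $\mu$, and $G\to I_6$ as $\mu\to0$. So such tunings are admissible for small $\mu$ of either sign. They have an orbit of period two for every $h$.

## 6 Conclusions

Above a certain order, the static scheme of [1] cannot be made globally consistent by tuning. The result concerns this scheme and does not exclude other static discretizations. It does not affect the local and practical stability results of [1] or its feedforward scheme. Our estimates are crude and give no usable value of $n_0$. The largest order at which a consistent tuning exists remains unknown.

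## 7 Appendix

### 7.1 Auxiliary results

Put $\sigma_0=10\pi/\eta$ and $n'=\lceil n/2\rceil$. For $\sigma\ge\sigma_0$, let $\mathcal C_\sigma$ be the polygonal path through $\sigma_0-i\pi$, $\sigma-i\pi$, $\sigma+i\pi$, $\sigma_0+i\pi$. On $s>0$, write $\kappa\mathbf 1_{[0,n]}=\kappa_0+\kappa_1+\kappa_2$, where
$$\kappa_0(s)=\frac1{2\pi i}\int_{\mathcal C_\sigma}\frac{\zeta e^{-s\zeta}\,d\zeta}{(1-e^{-\zeta})^{n+1}},\qquad \kappa_1=\kappa\mathbf 1_{[n',n]}. \tag{15}$$
The function $\kappa_0$ does not depend on $\sigma$.

Let $\check\kappa_j(z)$ be the meromorphic continuation of $\int_0^\infty\kappa_j(s)s^{-z}ds$, and let $\check\kappa=\check\kappa_0+\check\kappa_1+\check\kappa_2$. Below,
$$z=\nu+i\xi,\qquad \nu\in\{7/4,\,5/2,\,7/2,\,9/2,\dots\},\qquad \nu\le n^{1-\eta}.$$

**Lemma 3.** The following estimates hold.

1) $\|\kappa_2\|_{L^1}\le e^{-cn}$.

2) $|\check\kappa_0(z)|\le C(2\ln n)^{\nu+1}e^{\eta|\xi|/10}|\Gamma(1-z)|$.

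3) $|\check\kappa_1(z)+\check\kappa_2(z)|\ge n^{-\nu-3}/(1+|\xi|)$, and $|\check\kappa_1(\nu)+\check\kappa_2(\nu)|\le n^{-\nu}$.

**Proof.** The residue of $e^{-s\zeta}(1-e^{-\zeta})^{-n-1}$ at zero is $\ell(s)$. Opening the contour to the left along $\mathrm{Im}\,\zeta=\pm\pi$ gives, for $\mathrm{Re}\,s<n+1$,
$$\kappa(s)-\kappa_0(s)=-\frac d{ds}\Big[\frac{\sin\pi s}\pi\int_{-\infty}^{\sigma_0}\frac{e^{-sy}\,dy}{(1+e^{-y})^{n+1}}\Big].$$
The bracket is $O(e^{-cn})$ within distance $4$ of $[0,n']$.

On $\mathcal C_{\ln n}$ we have $|1-e^{-\zeta}|^{-n-1}\le C$, $|\zeta|\le2\ln n$ and $|\arg\zeta|\le\eta/10$. This gives 2), because $\int_0^\infty\zeta e^{-s\zeta}s^{-z}ds=\Gamma(1-z)\zeta^z$. It also gives $|\kappa_0|+|\kappa_0'|\le ne^{-\sigma_0s}$.

So $\kappa_2$ has $L^1$ norm and total variation $O(e^{-cn})$, and it is analytic and $O(e^{-cn})$ for $|s|\le2$. This proves 1). Integrating its Taylor series on $[0,1]$, and integrating by parts on $[1,\infty)$, gives $|\check\kappa_2(z)|\le e^{-cn}/(1+|\xi|)$.

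For $0\le x\le x_1=n\ln(n/n')$, put $y=n(1-e^{-x/n})$ and
$$g(x)=(-1)^{n-1}n\,\ell(n-y)=y\prod_{j<n}(1-y/j).$$
Then $g(0)=g(x_1)=0$, $g'(0)=1$ and $\check\kappa_1(z)=\pm z\,n^{-z-2}\int_0^{x_1}g(x)e^{zx/n}dx$.

By Euler's product for $\Gamma$, the function $n^xg(x)$ is bounded for complex $|x|\le4$. Hence $(\partial_x+\ln n)^2g=O(n^{-x})$ on $[0,3]$.

Next, $\ell(s)=\pi^{-1}\sin(\pi s)\,\mathrm B(s,n+1-s)$, and $\mathrm B(n-y,1+y)\le Cn^{-2}2^{-y}$ for $1\le y\le n/2+2$. For $3\le x\le x_1$ we have $y\ge x/2$, so Cauchy's estimates give $|g|+|g'|+|g''|\le C2^{-x/2}/n$.

Thus $\int_0^{x_1}|(\partial_x+\ln n)^2g|e^{x/10}dx=o(1)$ and $g'(x_1)e^{x_1/10}=o(1)$. Two integrations by parts yield, uniformly in $z$,
$$|\check\kappa_1(z)|=(1+o(1))\,|z|\,n^{-\nu-2}\,|\ln n-z/n|^{-2}. \tag{16}$$
Since $\nu\ln n=o(n)$, this proves 3). ∎

**Lemma 4.** Let $\Phi(t)=(n-1)!\,t^{1-n}I^{n-1}U(t)$ and $m_\nu=\int_0^\infty|\Phi|t^{\nu-1}dt$. Then
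$$|\Gamma(1-z)\mathcal MU(z)|\le(2/n)^\nu m_\nu,\qquad \mathcal Mf_+(z)=\check\kappa(z)\mathcal MU(z),$$
$$m_\nu\le n\int_0^\infty e^{-\tau/2}\tau^{\nu-1}\min\Big\{q(n/\tau)^{-1/2},\Big(\frac n{R\tau}\Big)^2\Big\}d\tau\le n(2\nu)^\nu. \tag{17}$$

**Proof.** For $0\le j<n$, (9) gives $I^jU=O(t^{j-n-1})$ as $t\to\infty$. Indeed, $b/\varepsilon\ge n+1$ if $\varepsilon>0$, and these functions vanish eventually if $\varepsilon<0$. Repeated integration by parts gives
$$\Gamma(1-z)\mathcal MU(z)=\frac{\Gamma(n-z)}{\Gamma(n)}\mathcal M\Phi(z),$$
which proves the first claim.

Also, $f_+(h)$ is a linear combination of $h^{-j}I^jU(nh)$, $1\le j\le n$, so it is $O(h^{-n})$. The second claim holds for $0<\mathrm{Re}\,z<1$ by Fubini's theorem and extends by analytic continuation.

The transform of $e^{-(n-1)\varepsilon\tau}I^{n-1}U$ is $1/p(s+b)$. Invert it along $\mathrm{Re}(s+b)=\sigma=n/\tau$. Using $t\ge\tau e^{\varepsilon\tau/2}$, (7) and Stirling's formula, we get
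$$|\Phi(t)|\le C\sqrt n\,e^{-(1+\varepsilon)\tau}\sigma^{n-1}\int_{\mathbb R}\frac{dy}{|p(\sigma+iy)|}.$$

Every factor of $p(\sigma+iy)$ has modulus at least $\sigma$. The reciprocal product of any two factors has integral at most $\pi/\sigma$. In each conjugate pair, one factor is at least $(\sigma^2+\alpha_l^2)^{1/2}$. Hence the integral is at most $C\sigma^{1-n}q(\sigma)^{-1/2}$.

Alternatively, for $y\ge0$ we have $|\sigma+iy+iR|\ge R$. If $\pm\alpha$, $\alpha\ge0$, is another pair, then $|\sigma+iy-iR|\,|\sigma+iy+i\alpha|\ge\sigma R/2$. So the integral is also at most $C\sigma^{3-n}R^{-2}$.

Finally, $t^{\nu-1}dt\le\tau^{\nu-1}e^{\nu|\varepsilon|\tau}d\tau$, and (17) follows. ∎

The next lemma passes between the times $t$ and $\tau$. Let $\beta=\pm\varepsilon$, $n^{1/30}\le|w|\le n$, $|\arg w|\le2\pi/3$ and $v=|\beta w|$. Define
$$\varpi(\lambda)=\frac{(w/\beta)^{\lambda/\beta}}{\Gamma(1+\lambda/\beta)}\quad(\beta>0),\qquad \varpi(\lambda)=\Gamma(-\lambda/\beta)(-w/\beta)^{\lambda/\beta}\quad(\beta<0).$$
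Let $\mathcal S_w$ be the part of the line $w+\sqrt{\beta w}\,\mathbb R$ on which $|\lambda-w|\le|w|/100$. Put
$$\mathcal P_wg=\int_{\mathcal S_w}\varpi g\,d\lambda\Big/\int_{\mathcal S_w}\varpi\,d\lambda .$$

**Lemma 5.**

1) For $\beta=\varepsilon$ and $0\le j\le n$,
$$\mathcal P_w[1/a_j]=w^{-j}\big(1+O(e^{-cn|w|})\big). \tag{18}$$
For $\beta=-\varepsilon$, $|\arg w|\le\pi/4$, $n/|w|\le t_1\le n/10$ and $\sup|f|\le e^{o(n)}$,
$$w\int_0^{t_1}e^{-wt}f(t)\,dt=\mathcal P_w[\lambda\hat f(\lambda)]+O(e^{-cn}). \tag{19}$$

2) If $|g(\lambda)|\le Me^{\Lambda|\lambda-w|}$ on $\mathcal S_w$, then $|\mathcal P_wg|\le CMe^{Cv\Lambda^2}$.

3) Let $g$ be analytic on $\mathcal D=\{|\lambda-w|\le|w|/50\}$, with no zeros in $|\lambda-w|\le r$, where $r\le|w|/100$. Suppose that $|g(\lambda)|\le|g(w)|e^{\Lambda(|\lambda-w|+r)}$ on $\mathcal D$, that $\Lambda r\ge1$, and that $v\Lambda=o(r)$. Then, for every $\phi$ analytic on $\mathcal D$,
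$$|\mathcal P_wg|=|g(w)|e^{O(1+v\Lambda^2)},\qquad |\mathcal P_w[\phi g]|\le C\,|\mathcal P_wg|\sup_{\mathcal D}|\phi|.$$
If $w>0$ and $g$ is positive on the real axis, then $\mathcal P_wg>0$.

**Proof.** Stirling's formula gives $(\ln\varpi)'(w)=O(1/|w|)$ and $(\ln\varpi)''=-(1+o(1))/(\beta\lambda)$ on $\mathcal D$. Hence $|\varpi(\lambda)|\le C|\varpi(w)|e^{-|\lambda-w|^2/(3v)}$ on $\mathcal S_w$. Laplace's method gives
$$\int_{\mathcal S_w}\varpi\,d\lambda=(1+o(1))\sqrt{2\pi\beta w}\,\varpi(w).$$
This proves 2). It also shows that translating $\mathcal S_w$ by at most $2$ causes a relative error $O(e^{-cn|w|})$.

Both definitions satisfy $\lambda\varpi(\lambda)=w\varpi(\lambda-\beta)$. For $\beta=\varepsilon$ this gives $\varpi(\lambda)/a_j(\lambda)=w^{-j}\varpi(\lambda+j\varepsilon)$, and (18) follows.

For $\beta=-\varepsilon$, it shows that $Y=\mathcal P_w[e^{-\lambda\tau}]$ satisfies $dY/dt=-wY+O(e^{-cn|w|})$ and $Y(0)=1$. Hence $\mathcal P_w[\lambda e^{-\lambda\tau}]=we^{-wt}\,dt/d\tau+O(e^{-cn|w|})$ for $t\le t_1$. Integrate this against $f\,d\tau$. The range $\tau\ge\tau(t_1)\ge t_1/2$ contributes $O(e^{-cn})$, since $\mathrm{Re}\,\lambda\ge|w|/2$. This proves (19).

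For 3), the Borel–Carathéodory inequality gives $|(\ln g)'|\le C\Lambda$ and $|(\ln g)''|\le C\Lambda/r=o(1/v)$ for $|\lambda-w|\le r/2$. So $\varpi g$ has a unique critical point $\lambda_0$ with $|\lambda_0-w|\le Cv\Lambda=o(r)$. Its value there is $\varpi(w)g(w)e^{O(v\Lambda^2)}$.

Translate the segment by $\lambda_0-w$. On the part $|\lambda-\lambda_0|\le r/4$, Laplace's method applies, because $r^2/v\to\infty$. On the rest, and on the two connecting pieces,
$$|\varpi g|\le|\varpi(w)g(w)|e^{-c|\lambda-w|^2/v}.$$
This is negligible, because $v\Lambda^2=o(r^2/v)$. Therefore $\mathcal P_wg=(1+o(1))g(\lambda_0)\varpi(\lambda_0)/\varpi(w)$, and the integral of $|\varpi g|$ over the new path is comparable to the modulus of the integral. For real data, $\lambda_0$ and $\mathcal P_wg$ are real. ∎

### 7.2 The proof of Lemmas 1 and 2

The staircase input $W_h^{-1}(x(nh;x)-A_h^nx)$ and the continuous-time control steer $x$ to the same state at time $nh$. So their difference is orthogonal on $[0,nh]$ to all polynomials of degree less than $n$. The polynomial $\kappa$ has degree $n-1$. Its integral over $[j,j+1]$ is $1$ for $j=0$ and $0$ for $1\le j<n$. This proves (13).

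Both $f_\pm$ are continuous and tend to $1$ as $h\to0$. So under the hypotheses of Lemma 2 they have a zero.

If $f_+(h)=0$, let $x_*$ be a multiple of $e_1$ with $\|x_*\|_{\mathbf d}=r_0$. Then $\tilde u_h(x_*)=0$ and $A_hx_*=x_*$.

If $f_-(h)=0$, let $x_*=a\bar x(0)$ with $\|x_*\|_{\mathbf d}=r_0$. Then $\tilde u_h(x_*)=a(1-f_-(h))=a$, so $z_h(x_*)=a\bar x(h)=-x_*$.

By (6), these orbits exist for every sampling period. ∎

### 7.3 The proof of Proposition 1

**1) Positivity bounds the Mellin transform of $U$.** Since $f_+>0$, we have $|\mathcal Mf_+(z)|\le\mathcal Mf_+(\nu)$. Lemmas 3 and 4, with $|\Gamma(1-\nu)|\ge n^{-\nu}$, give
$$|\check\kappa(z)\mathcal MU(z)|\le C(2\ln n)^{\nu+1}(2/n)^\nu m_\nu .$$
If $|\xi|\le5\nu\ln n$, the same lemmas bound $|\check\kappa_0\mathcal MU|$ by this quantity times $n^{\eta\nu/2}$. If $|\xi|\ge5\nu\ln n$, then $|\Gamma(1-z)|\le Ce^{-\pi|\xi|/2}$, so $|\check\kappa_0|\le|\check\kappa_1+\check\kappa_2|/2$. In both cases Lemma 3 yields
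$$|\mathcal MU(z)|\le n^{4+\eta\nu}(1+|\xi|)\,m_\nu. \tag{20}$$
The Mellin transform of $t^{-3}I^3U$ is $\mathcal MU(z)/((1-z)(2-z)(3-z))$. By inversion,
$$|I^3U(t)|\le Cn^{4+\eta\nu}m_\nu\,t^{3-\nu}. \tag{21}$$

**2) The frequencies are polynomially bounded.** We use the elementary inequality
$$|\lambda^2+\alpha_l^2|\le|\lambda|^2\quad\text{for }\lambda=x+i\omega,\ x>0,\ \omega\ge\max\{R,2x\}. \tag{22}$$
Suppose that $R\ge n$, and put $s=1+iR$. Apply (22) to all pairs except $\pm R$. Then (11) gives $|\hat U(s)|\ge c$.

On the other hand, $\int_0^\infty U\,dt=0$. So $\hat U(s)=\int_0^\infty U\Psi\,dt$, where $\Psi(t)=e^{-(s+\varepsilon)\tau}-1$, extended by $-1$ for $1+\varepsilon t\le0$. The function $e^{-3x/4}\Psi(e^x)$ has $H^1(\mathbb R)$ norm at most $CR$ and $H^2(\mathbb R)$ norm at most $CR^2$. By the Cauchy–Schwarz inequality on $|\xi|\le R$ and on $|\xi|>R$, its Fourier transform has $L^1((1+|\xi|)d\xi)$ norm at most $CR^{3/2}$.

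By (17), $m_{7/4}\le Cn(n/R)^{7/4}$. Parseval's identity and (20) with $\nu=7/4$ now give $|\hat U(s)|\le n^8R^{-1/4}$. Hence, in all cases, $R\le n^{33}$.

**3) The control cannot decay too fast.** Put $U_3=e^{-3\varepsilon\tau}I^3U$, so that $\hat U_3=\hat U/a_3$. Let $k\ge200/\eta$ be a fixed integer, and put
$$x_0=b+n^{-1/2},\qquad \omega=\max\{R,\sqrt{nx_0}\},\qquad \theta(x)=\hat U_3(x-b+i\omega)$$
for $x_0\le x\le(1+8k^2)x_0$. Write $\lambda=x+i\omega$. By (22), $|\theta(x_0)|\ge c\,\omega^{-4}\ge n^{-133}$.

Also by (22), each pair satisfies
$$\mathrm{Re}\frac{2\lambda}{\lambda^2+\alpha_l^2}=\frac{2x(|\lambda|^2+\alpha_l^2)}{|\lambda^2+\alpha_l^2|^2}\ge\frac{2x}{|\lambda|^2}.$$
If $\omega=R$, the pair $\pm R$ gives at least $1/x$. Using $\sum b_j=n$, we obtain
$$-\frac d{dx}\ln|\theta|=\sum_l\mathrm{Re}\frac1{\lambda-i\alpha_l}-\sum_{j=4}^{n-1}\mathrm{Re}\frac1{\lambda-b_j}\ge\frac n{2\omega^2}+\frac{\mathbf 1_{\{\omega=R\}}}x .$$
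So $|\theta|$ is decreasing and $|\theta'(x_0)|\ge|\theta(x_0)|/(2x_0)$.

Markov's inequality states that $\max|P'|\le2(\deg P)^2\max|P|/d$ for a polynomial $P$ on an interval of length $d$. Apply it to the Taylor polynomial of $\theta$ at $x_0$ of degree $k-1$. This gives
$$|\theta(x_0)|\le(8k^2x_0)^k\sup|\theta^{(k)}|.$$
By (21) with $\nu=k+7/2$,
$$|\theta^{(k)}|\le\int_0^\infty\tau^ke^{-\tau/\sqrt n}|U_3|\,d\tau\le n^{5+\eta k}m_\nu .$$
Therefore $x_0^km_\nu\ge n^{-2\eta k}$.

Since $m_\nu\le Cn$, we get $x_0\ge n^{-3\eta}$, and so $b\ge n^{-3\eta}/2$. Splitting (17) at $\tau=n^{-3\eta}$ gives $m_\nu\le n^{1-3\eta k}+Cn\,q(n^{1+3\eta})^{-1/2}$. Since $x_0\le3$, it follows that
$$q(n^{1+3\eta})\le n^C. \tag{23}$$

**4) Proof of item 1).** We have $t\ge\min\{\tau,n\}/3$. Use (21) and (17) with $\nu$ within distance $1$ of $n^{-2\eta}\min\{\tau,n\}$, or with $\nu=7/4$ if $\tau\le3n^{2\eta}$. For $\tau\le n^2$ this gives
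$$|U_3|\le n^C\exp\big(6\tau/n-n^{-2\eta}\min\{\tau,n\}\big).$$
Laplace inversion along $\mathrm{Re}\,s=-b/2$ gives $|U_3|\le n^{Cn}e^{-b\tau/2}$ for all $\tau$.

Use the first bound for $\tau\le n^{1+4\eta}$ and the second beyond. Then $|U_3|\le n^C\exp(-n^{-7\eta}\tau)$ for all $\tau$, so $|\hat U_3|\le n^C$ for $\mathrm{Re}\,s\ge-1/L$. Also $|F-1|\le1/2$ for $|s|\ge n^C$. This proves item 1), with the half-plane enlarged to $\mathrm{Re}\,s\ge-1/L$.

**5) Proof of items 2) and 3).** The function $\varphi=\ln|F|+C\ln n$ is positive and superharmonic for $\mathrm{Re}\,s>-1/L$, and harmonic for $\mathrm{Re}\,s>2$. By the Poisson representation, $(\sigma-2)\varphi(\sigma)$ is nondecreasing for $\sigma>2$. Moreover,
$$\ln F(\sigma)=\ln q(\sigma+b)+\sum_j\ln\Big(1+\frac{b_j}{\sigma+j\varepsilon}\Big).$$
By (23), $\varphi(n^{1+3\eta})\le C\ln n$. Hence $\ln q(\sigma+2)\le Ln/\sigma$ for $3\le\sigma\le n$.

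For $|s|\ge\varrho\ge10$ we have $|F(s)|\le e^{Cn/\varrho}q(\varrho-2)$. Finally, $k_j=\frac1{2\pi i}\oint Fa_{j-1}\,ds$ over $|s|=\varrho/2-2$. These facts prove item 2).

We have $\varphi(4)\ge cn$, so $\varphi\ge cn$ on $|s-4|\le1$ by Harnack's inequality. Compare $\varphi$ with the Green function of the half-plane. Outside this disc,
$$\varphi(s)\ge cn\ln\frac{|s+4+2/L|}{|s-4|}.$$
Taking $s=i\omega$ proves item 3). ∎

### 7.4 The proof of Proposition 2

We use Proposition 1 throughout. We also use a standard harmonic measure bound. Let $\varphi$ be subharmonic on a disc of radius $\varrho$ centred at $i\omega$, with $\varphi\le M_1$ on the vertical diameter and $\varphi\le M_1+M_2$ on the disc. Then
$$\varphi(i\omega+x)\le M_1+2M_2|x|/\varrho\qquad(-\varrho\le x\le\varrho). \tag{24}$$

**1) Choice of a frequency.** We find $\omega_0\in[n^{1/20}/2,\,n^{1/6}]$, $M\ge n$ and $n/\omega_0^2\le\Lambda\le Ln/\omega_0^2$ such that
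$$\begin{aligned}
&F_0(i\omega)=-iM(1+o(1))&&\text{for }|\omega-\omega_0|=o(1/\Lambda),\\
&|F_0(i\omega)|\le Me^{\Lambda|\omega-\omega_0|}&&\text{for }|\omega-\omega_0|\le\omega_0/10,\\
&\textstyle\sum_{m=3,5,\dots}|F_0(im\omega)-1|/m=o(M)&&\text{for }\omega\ge0.9\,\omega_0.
\end{aligned} \tag{25}$$
By (18) and item 2) of Proposition 1, $F_0(w)=\mathcal P_wF+O(e^{-n})$ with $\beta=\varepsilon$.

Let $\omega_1$ maximize $\omega^{1/2}\ln|F(i\omega)|$ on $[n^{1/20},n]$, and put $H=\ln|F(i\omega_1)|$. Items 2) and 3) give $\omega_1\le Ln^{3/20}$ and $H\ge n/(L\omega_1^2)$. Also $\ln|F(i\omega)|\le H/\sqrt2$ for $2\omega_1\le\omega\le n$.

For $2.5\,\omega_1\le\omega\le\omega_1^3$, (24) gives $\ln|F(\lambda)|\le H/\sqrt2+Ln|\mathrm{Re}\,\lambda|/\omega^2$ on $\mathcal S_{i\omega}$. By Lemma 5,
$$\ln|F_0(i\omega)|\le H/\sqrt2+Ln/\omega_1^3\le0.8H.$$
For $\omega\ge\omega_1^3$, item 2) gives $|F_0(i\omega)-1|\le(\omega_1^3/\omega)e^{Ln/\omega_1^3}$. So the third line of (25) holds once $|\omega_0-\omega_1|\le\omega_1/50$ and $\ln M\ge0.9H$.

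Choose $D=Ln/\omega_1$ so that $\ln|F|\le10^{-4}D$ on the disc $|\lambda-i\omega_1|\le\omega_1/2$. Let $i\omega_2$ maximize the subharmonic function
$$\ln|F(\lambda)|+D\,\mathrm{Re}\,(\lambda-i\omega_1)^2/\omega_1^2$$
on the vertical diameter. Then $|\omega_2-\omega_1|\le\omega_1/100$ and $\ln|F(i\omega_2)|\ge H$. Apply (24) to this function. With $\Lambda_1=CD/\omega_1$ we obtain
$$|F(\lambda)|\le|F(i\omega_2)|e^{\Lambda_1|\lambda-i\omega_2|}\qquad\text{for }|\lambda-i\omega_1|\le\omega_1/4. \tag{26}$$

The zeros of $F$ lie on $\mathrm{Re}\,\lambda=-b$. So the Borel–Carathéodory inequality gives $|F'/F|\le C\Lambda_1$ for $|\lambda-i\omega_2|\le b/2$. Lemma 5 with $r=b/4$ shows that $\ln|F_0/F|=O(Ln/\omega_1^3)$ for $|w-i\omega_2|\le b/4$. This function is harmonic and $b\ge1/L$. Hence
$$F_0'/F_0=F'/F+O(Ln/\omega_1^3)\qquad\text{for }|w-i\omega_2|\le b/8.$$

By the bound on $q$, all but $o(n)$ of the $\alpha_l$ satisfy $|\alpha_l|\le\sqrt{\omega_1}$. For $|\omega-\omega_2|\le b/8$, (7) therefore gives
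$$\frac d{d\omega}\arg F(i\omega)=\sum_l\frac b{b^2+(\omega-\alpha_l)^2}-\sum_j\frac{j\varepsilon}{j^2\varepsilon^2+\omega^2}\ge\frac{(1-o(1))n}{\omega^2}.$$
The same bound holds for $F_0$. So there is $\omega_0$ within $4\pi\omega_1^2/n$ of $\omega_2$ with $F_0(i\omega_0)=-iM$ and $M>0$. It satisfies $\ln M\ge\ln|F(i\omega_2)|-Ln/\omega_1^3\ge0.9H$.

Take $\Lambda=C\Lambda_1$. The bound on $F_0'/F_0$ gives the first line of (25), and the second line for $|\omega-\omega_0|\le b/10$. For larger $|\omega-\omega_0|$, use (26), item 2) of Lemma 5 and $Ln/\omega_1^3=o(\Lambda_1b)$.

From now on, put
$$h_0=\pi/\omega_0,\qquad Z=n/\omega_0,\qquad h=h_0(1+y),\quad |y|\le1/100,\qquad \omega=\pi/h.$$

**2) A contour formula for the control.** Let $u=\bar u-V$. By (9),
$$\hat u=-P_1/F=-\Pi+P_2/F,\qquad \Pi=\sum_{j=1}^n\gamma_jh^ja_{j-1}.$$
Here $P_1$ and $P_2$ are the sums of $\gamma_jh^jk_la_{j-1}/a_l$ over $1\le j\le l\le n$ and over $0\le l<j\le n$, respectively. For complex $|h|\le1.02\,h_0$, we have $|P_1|\le e^{LZ}$ if $|\lambda|\ge1/h_0$, and $|P_2|+|\Pi|\le e^{LZ}$ if $|\lambda|\le1/h_0$.

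Invert $\hat u$ along the boundary of a left half-disc of radius $n^C$. On the segment $|\lambda|\le1/h_0$ use the second expression for $\hat u$, and move the integral of the polynomial $\Pi$ to the left semicircle. This gives
$$u(t)=\int_{\mathcal L}e^{\lambda\tau(t)}\mathcal H(\lambda,h)\,d\lambda. \tag{27}$$
The set $\mathcal L$ is a union of curves in $\mathrm{Re}\,\lambda\le0$, independent of $h$, of total length at most $n^C$. The function $\mathcal H$ is a polynomial in $h$ with $|\mathcal H|\le e^{LZ}$.

At each point of $\mathcal L$ with $|\mathrm{Im}\,\lambda|\le\omega_0^{1/3}$, item 3) of Proposition 1 shows that
$$\text{either}\quad|\mathcal H|\le\exp(-Z\omega_0^{1/4})\quad\text{or}\quad\mathrm{Re}\,\lambda\le-1/(2h_0). \tag{28}$$
By (27), $|V|\le e^{LZ}$. The same half-disc gives $|U|\le n^C$.

The function $\kappa$ has zero integral over each $[j,j+1]$ with $1\le j<n$. So Lemma 3 gives
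$$f_-(h)=f^0(h)-\int_{n'}^n\kappa(s)u(sh)\,ds+O(e^{-cn}),\qquad f^0(h)=\int_0^n\kappa_0(s)V(sh)\,ds. \tag{29}$$

**3) The large lobe gives a negative contribution.** Put $\delta(x)=-F'(x)/F(x)$. From (10),
$$-\frac{F'}F(\lambda)=\sum_j\frac{b_j}{(\lambda+b)(\lambda+j\varepsilon)}+\sum_l\frac{\alpha_l^2}{(\lambda+b)\big((\lambda+b)^2+\alpha_l^2\big)}.$$
Let $\omega_0/2\le|\lambda|\le n^{1/5}$. Termwise comparison gives $|F'/F(\lambda)|\le C\delta(|\lambda|)$ if $|\arg\lambda|\le\pi/3$, and $-\mathrm{Re}\,F'/F(\lambda)\ge c\,\delta(|\lambda|)$ if $|\arg\lambda|\le\pi/10$. In this range $\delta(2x)$ is comparable to $\delta(x)$, and $cn/x^2\le\delta(x)\le Ln/x^2$.

Let $g=\lambda\hat U$ and $S(w)=w\int_0^\infty e^{-wt}U\,dt$. Apply (19) and item 3) of Lemma 5, with $\beta=-\varepsilon$, $r=|w|/100$ and exponent $C\delta(|w|)$. We get $S=\mathcal P_wg+O(e^{-cn})$ and $\ln|S/g|=o(|w|\delta(|w|))$, and $S>0$ for real $w$. Since $\ln|S/g|$ is harmonic,
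$$S'/S=-F'/F+o(\delta(|w|)),\qquad(\ln S)''=O(\delta(|w|)/|w|) \tag{30}$$
for $|\arg w|\le\pi/5$ and $2\omega_0\le|w|\le\omega_0\ln^2n$.

Define
$$J(\zeta)=\frac{S(\zeta/h)}{(1-e^{-\zeta})^{n+1}},\qquad\Delta(h)=\frac1{2\pi i}\int_{\mathcal C_\sigma}J\,d\zeta .$$
By (30), $J'/J$ is negative at $\frac12\ln\omega_0$ and positive at $2\ln\omega_0$. Choose a zero $\sigma$ between them, and put $N=(n+1)/(e^\sigma-1)$. Then $N=(1+o(1))\delta(\sigma/h)/h$, and (30) gives
$$\ln\frac{J(\sigma+ix)}{J(\sigma)}=N(e^{-ix}-1+ix)+o(Nx^2),\qquad|x|\le\pi .$$
On the horizontal sides of $\mathcal C_\sigma$, $|J|$ increases with $\mathrm{Re}\,\zeta$, so it is at most $e^{-N}J(\sigma)$. By Laplace's method,
$$\Delta(h)=(1+o(1))\frac{J(\sigma)}{\sqrt{2\pi N}}\ge e^{-LZ},\qquad\int_{\mathcal C_\sigma}|J|\,|d\zeta|\le C\Delta(h), \tag{31}$$
and the horizontal sides contribute $o(\Delta(h))$ to the last integral. Differentiation under the integral and (30) also give $|h\Delta'(h)|\le LZ\,\Delta(h)$.

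By (11) and (12), $\lambda\hat V=\phi g$ with $\phi=(\lambda+n\varepsilon)\hat E$. So (15) and (19), with $t_1=nh$, give
$$f^0(h)=\frac1{2\pi i}\int_{\mathcal C_\sigma}\frac{\mathcal P_{\zeta/h}[\phi g]}{(1-e^{-\zeta})^{n+1}}\,d\zeta+O(e^{-cn}). \tag{32}$$

We now estimate $\phi$. For $\tau\le Z$, (12) and (25) give
$$E(t)=\tfrac4\pi\mathrm{Im}\big[e^{i\omega t}F_0(i\omega(1+\varepsilon t))\big]+o(M),\qquad\Lambda\omega|\varepsilon|t\le\tau.$$
For $\tau\ge Z$ we have $|E|\le e^{LZ+2\tau}\le e^{L\tau}$. Hence $|E|\le CM_he^{L\tau}$ for all $\tau$, where $M_h=Me^{\Lambda|\omega-\omega_0|}$. So $|\phi|\le CM_h$ on the discs $\mathcal D$ belonging to the points $\zeta/h$, $\zeta\in\mathcal C_\sigma$.

If $|\omega-\omega_0|\le1/(\Lambda\ln n)$, then $E=-\frac4\pi M\cos\omega t+o(M)$ for $\tau\le h$. On the discs belonging to the vertical side, $h\,\mathrm{Re}\,\lambda\ge c\ln n$. So there $\phi=-(4/\pi+o(1))M$.

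Insert these bounds in (32), and use item 3) of Lemma 5 together with (31). We obtain $|f^0(h)|\le CM_h\Delta(h)$ in general, and $f^0(h)=-(4/\pi+o(1))M\Delta(h)$ if $|\omega-\omega_0|\le1/(\Lambda\ln n)$.

Put $M_0=M\Delta(h_0)$. Choose $N_1=LZ$ larger than $\ln n$ times every exponent $LZ$ used so far. Then
$$M_0\ge e^{-N_1},\qquad|f^0(h)|\le CM_0e^{N_1|y|},\qquad f^0(h)\le-M_0\quad\text{for }|y|\le1/N_1. \tag{33}$$

**4) Averaging removes the small lobe.** Put $N_2=N_1\ln n$ and
$$\Omega(y)=\prod_{0\le k\le\log_2N_2}\Big(\frac{\sin(2^{-k}N_2y)}{2^{-k}N_2y}\Big)^{2^{k+1}}.$$
On the real line $0\le\Omega\le1$, and $\Omega\ge c$ for $|y|\le1/N_2$.

For complex $x$ we have $|\sin x/x|\le e^{|\mathrm{Im}\,x|}\min\{1,1/|x|\}$. Use the bound $1/|x|$ for the factor with $2\le2^{-k}N_2|y|<4$, if there is one. For real $y,y'$ with $|y|\le1$, this gives
$$|\Omega(y+iy')|\le2\exp\big(-N_2|y|/3+LZ|y'|\big). \tag{34}$$
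By (33) and (34),
$$\int_{-1/100}^{1/100}\Omega(y)f^0(h)\,dy\le-cM_0/N_2. \tag{35}$$

It remains to average the second term of (29). For $s\in[n',n]$ and $\lambda\in\mathcal L$, consider
$$\int_{-1/100}^{1/100}\Omega(y)\,e^{\lambda\tau(sh)}\,\mathcal H(\lambda,h)\,dy .$$
If $|\mathrm{Im}\,\lambda|\le\omega_0^{1/3}$, it is at most $e^{-N_2}$ in modulus by (28).

Otherwise, replace the interval by the other three sides of a rectangle of height $1/100$, on the side where $\mathrm{Im}\,y$ and $\mathrm{Im}\,\lambda$ have the same sign. On this rectangle, $\mathrm{Re}\,\tau(sh)>0$ and $d\tau(sh)/dy=sh_0(1+o(1))$. Hence
$$|e^{\lambda\tau(sh)}|\le\exp\big(-Z\omega_0^{1/3}|\mathrm{Im}\,y|\big).$$
This decay dominates the growth in (34), so the integral is at most $e^{-cN_2}$ in modulus.

By (27), the last two terms of (29) therefore contribute $O(e^{-cN_2})$ to $\int\Omega f_-\,dy$. By (33), this is $o(M_0/N_2)$. Now (35) gives $\int_{-1/100}^{1/100}\Omega f_-\,dy<0$. Since $\Omega\ge0$, the function $f_-$ takes a negative value. ∎

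### 7.5 The proof of Theorems 1 and 2 and Corollary 1

Fix $\eta$ as in Section 4.1 and let $n$ be large. By Proposition 2, one of $f_+,f_-$ is nonpositive at some point. Lemma 2 and the oddness of $z_h$ prove Theorem 1.

For Theorem 2, take also $\eta<\vartheta/3$. If $-1\le\mu\le-n^{\vartheta-1}$, then
$$b=\frac{2(1+\mu)}{2+|\mu|(n-1)}\le2n^{-\vartheta}<\tfrac12n^{-3\eta}$$
for large $n$. By Proposition 1, $f_+$ is not everywhere positive, and Lemma 2 gives an equilibrium.

For Corollary 1, start all blocks below the given one at zero. They remain at zero, so the given block obeys the single-input system (5). Started on the orbit of Theorem 1, it does not converge to zero. ∎

## References

[1] A. Polyakov, D. Efimov, X. Ping. Consistent discretization of finite/fixed-time controllers. arXiv:2207.03235, 2022.

[2] A. Polyakov, D. Efimov, X. Ping. Consistent discretization of homogeneous finite/fixed-time controllers for LTI systems. *Automatica* 155, 111118, 2023.

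[3] V. I. Korobov. A solution of the problem of synthesis using a controllability function. *Dokl. Akad. Nauk SSSR* 248, 1979.

[4] A. Polyakov, D. Efimov, W. Perruquetti. Finite-time and fixed-time stabilization: implicit Lyapunov function approach. *Automatica* 51, 2015.

[5] K. Zimenko, A. Polyakov, D. Efimov, W. Perruquetti. Robust feedback stabilization of linear MIMO systems using generalized homogenization. *IEEE Trans. Automat. Control* 65, 2020.

[6] D. Efimov, A. Polyakov, A. Levant, W. Perruquetti. Realization and discretization of asymptotically stable homogeneous systems. *IEEE Trans. Automat. Control* 62, 2017.

[7] V. Acary, B. Brogliato. Implicit Euler numerical scheme and chattering-free implementation of sliding mode systems. *Systems Control Lett.* 59, 2010.

[8] M. Zapf, B. Andritsch, L. Fridman, M. Horn. Implicit discretization of PID-like sliding-mode control with third-order output accuracy. arXiv:2611.17863, 2026.

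[9] A. Iserles, A. T. Peplow, A. M. Stuart. A unified approach to spurious solutions introduced by time discretisation. Part I: Basic theory. *SIAM J. Numer. Anal.* 28, 1991.

[10] A. R. Humphries. Spurious solutions of numerical methods for initial value problems. *IMA J. Numer. Anal.* 13, 1993.

[11] G. Dahlquist. Convergence and stability in the numerical integration of ordinary differential equations. *Math. Scand.* 4, 1956.

[12] A. E. Ingham. A note on Fourier transforms. *J. London Math. Soc.* 9, 1934.
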